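\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\title{Limits of Strongly Group-Fair Social Choice Rules\\ under Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a unanimous and strategy-proof random social choice rule can promise to groups of agents with single-peaked preferences. In the model of Sreedurga, Sadhukhan, Roy, and Narahari, every group has a quota and an interval of representative alternatives. Strong fairness requires one representative of each group to receive the entire quota. We first assume that all groups have the same number $\kappa\ge2$ of representatives, selected in a \emph{regular} way. Examples are the top $\kappa$ alternatives of an individual, and the interval starting at a fixed order statistic of a group's peaks. We prove that if the quotas can be met when incentives are ignored, then a fraction $1-(1-1/\kappa)^\kappa$ of them can be met by a unanimous, strategy-proof, and group-wise anonymous rule. This fraction is the best possible for every $\kappa$, and it decreases to $1-1/e$. The impossibility follows from a necessary condition on the quotas, obtained by constructing a profile adaptively from left to right. The condition is also sufficient when at most $m\bmod\kappa$ groups exceed the smallest quota, where $m$ is the number of alternatives. For groups with different numbers of representatives, we show that a fraction $1/4$ can be met whenever each interval contains a fixed order statistic of its group's peaks.
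\end{abstract}

\section{Introduction}\label{sec:intro}
A random social choice rule turns the rankings of agents into a lottery over alternatives. The lottery can also be read as the division of a budget among projects. A planner who wants to protect certain groups may promise each of them a share of this budget, and needs to know which promises can be kept when agents report strategically. Our interest is in the limits on such promises.

\medskip
\noindent{\bf Single-Peaked Domain}. On unrestricted preferences, only random dictatorships are unanimous and strategy-proof once there are three alternatives \cite{gibbard}. The single-peaked domain of Black \cite{black} admits many more rules. Moulin \cite{moulin} described the deterministic ones, and Ehlers, Peters, and Storcken \cite{eps} described the random ones. The latter are mixtures of the former \cite{prss,pu}. It is natural to hope that so large a family can deliver any promise that is consistent in itself.

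\medskip
\noindent{\bf Fairness in Random Social Choice}. Guaranteed shares have been studied for dichotomous preferences by Bogomolnaia, Moulin, and Stong \cite{bms} and by Aziz, Bogomolnaia, and Moulin \cite{abm}. Bogomolnaia, Holzman, and Moulin \cite{bhm} study the probabilities that can be guaranteed to an agent's top ranks, on the unrestricted domain and without strategy-proofness. On a line, lotteries over order statistics give proportional fairness in expected distance \cite{alsw}. They are also used to approximate the social cost in truthful interval covering \cite{dfv,voudouris}.

The closest work is that of Sreedurga, Sadhukhan, Roy, and Narahari \cite{ssrn}, whose model we adopt (see also \cite[Chapter 6]{thesis}). Each group $q$ has a quota $\eta_q$, and its preferences determine an interval of $\kappa_q$ representatives. \emph{Weak fairness} asks that the interval receive probability at least $\eta_q$. \emph{Strong fairness} asks the same of a single alternative in the interval, so that the group gets one adequately funded project. These authors characterize the unanimous, strategy-proof, and group-wise anonymous rules that are fair for given quotas. They also list three special cases in which strongly fair rules exist. In two of them the quotas sum to at most one. In the third, the largest quota is small enough to be paid at every point of an evenly spaced grid. They do not determine how far beyond these cases one can go. The following example shows that incentives set a limit.

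\begin{example}\label{eg:intro}
There are five alternatives $a_1\prec\dots\prec a_5$ and three agents. Each agent is a group, represented by her top two alternatives. The quotas are $(\frac23,\frac13,\frac13)$. Every agent has exactly one of $a_2,a_4$ among her top two. All the quotas are therefore met by giving $\frac23$ to the one that agent $1$ prefers and $\frac13$ to the other.

Suppose a unanimous and strategy-proof rule meets $c$ times these quotas, and let the peaks be $(a_3,a_1,a_5)$. Such a rule depends only on the peaks, so it must satisfy agent $1$ whether her second choice is $a_2$ or $a_4$. It may give $\frac{2c}3$ to each of $a_2$ and $a_4$. Otherwise it must give $\frac{2c}3$ to $a_3$, and each other agent needs a further $\frac c3$. In both cases $c\le\frac34$.
\end{example}

\noindent{\bf Contributions}. We call quotas \emph{feasible} if some rule is strongly fair for them. We call them \emph{implementable} if that rule can also be unanimous, strategy-proof, and group-wise anonymous. Our main results assume that all groups have the same number $\kappa\ge2$ of representatives and that the method of selecting them is \emph{regular} (Definition~\ref{def:regular}). This covers both the individual-fairness model and the order-statistic method (R1) of \cite{ssrn}.

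Our first contribution is a necessary condition for implementability, together with a construction. Sort the quotas so that $\eta_1\ge\dots\ge\eta_g>0$, and put $\eta_{g+1}=0$. Suppose that at most $m\bmod\kappa$ groups exceed the smallest quota. Then the two match, and the quotas are implementable if and only if
\[
\eta_1+\dots+\eta_j+\fl{m/\kappa}\eta_{j+1}\le1\quad\text{for some }j\in\{0,\dots,g\}.
\]
In words, the planner can do no better than to pay the $j$ largest quotas separately and to serve everyone else by a uniform grid. Without the restriction on the quotas, our construction is optimal up to a factor that tends to one as both $\kappa$ and $m/\kappa$ grow.

Our second contribution is the exact worst-case loss. Every feasible quota vector becomes implementable when multiplied by
\[
\rho_\kappa=1-\left(1-\frac1\kappa\right)^{\kappa}.
\]
No larger factor works, already for $\kappa^2+\kappa-1$ alternatives and $2\kappa-1$ groups. For fixed $\kappa$, the best factor also converges to $\rho_\kappa$ as $m\to\infty$. Thus Example~\ref{eg:intro} is a worst case for $\kappa=2$, and $1-1/e$ is the best constant valid for all $\kappa$. Under the same assumptions, weak fairness loses nothing.

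When groups have different numbers of representatives, we obtain the factor $1/4$, provided that each interval contains a fixed order statistic of its group's peaks. We do not know the best constant in that case.

Two of our calculations have known counterparts in optimization. The recursion in Lemma~\ref{lem:product} is the one used to analyze greedy submodular maximization \cite{nwf}. The geometric classes in Theorem~\ref{thm:general} are a standard device for max-coloring \cite{pr}. Indeed, meeting the quotas at one fixed profile is a max-coloring problem on the complement of an interval graph, studied by Gijswijt, Jost, and Queyranne \cite{gjq}. These works have no incentive constraints.

\medskip
\noindent{\bf Outline}. Sections~\ref{sec:prelims} and~\ref{sec:groups} set up the model. Section~\ref{sec:iq} gives the conditions for implementability, and Section~\ref{sec:gf} derives the guaranteed fractions. Section~\ref{sec:single} discusses individual-fairness. Two computations are deferred to the appendix.

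\section{Preliminaries}\label{sec:prelims}
There is a set $N$ of $n\ge2$ agents and a set $A$ of alternatives $a_1\prec\dots\prec a_m$. For $s\le t$, we write $[a_s,a_t]$ for the interval $\{a_s,\dots,a_t\}$. A \emph{$\kappa$-interval} is an interval with $\kappa$ elements.

\subsection{Preferences}
A preference $P$ is a linear order on $A$. Its best alternative $P(1)$ is its \emph{peak}. It is \emph{single-peaked} if it ranks $a$ above $b$ whenever $P(1)\preceq a\prec b$ or $b\prec a\preceq P(1)$. We write $\D$ for the set of all such preferences and $P_N\in\D^n$ for a profile. Put
\[
S(t;P_N)=\{i\in N: P_i(1)\preceq a_t\},\qquad S(0;P_N)=\emptyset .
\]

\subsection{Social Choice Functions and their Properties}
A \emph{random social choice function} (RSCF) is a map $\varphi$ from $\D^n$ to the lotteries on $A$. The probability of $a$ is denoted by $\varphi_a(P_N)$, and that of a set $B$ by $\varphi_B(P_N)$.

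\begin{definition}
An RSCF $\varphi$ is \textbf{unanimous} if $\varphi_a(P_N)=1$ whenever all the peaks are $a$. It is \textbf{strategy-proof} if $\varphi_U(P_i,P_{-i})\ge\varphi_U(P_i',P_{-i})$ for every profile, every agent $i$, every $P_i'\in\D$, and every upper contour set $U$ of $P_i$.
\end{definition}

\subsection{Unanimous and Strategy-Proof RSCFs}
Our proofs use one external result. It is the characterization of Ehlers, Peters, and Storcken \cite{eps}, in the form for finitely many alternatives stated in \cite{ssrn}.

\begin{lemma}[\cite{eps}]\label{lem:pfbr}
An RSCF $\varphi$ is unanimous and strategy-proof if and only if there are lotteries $(\beta_S)_{S\subseteq N}$ on $A$ such that
\begin{enumerate}[(i)]
\itemsep0em
\item $\beta_\emptyset(a_m)=\beta_N(a_1)=1$;
\item $\beta_S([a_1,a_t])\le\beta_T([a_1,a_t])$ for all $S\subseteq T$ and all $t$;
\item $\varphi_{[a_1,a_t]}(P_N)=\beta_{S(t;P_N)}([a_1,a_t])$ for all $P_N$ and all $t$.
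\end{enumerate}
\end{lemma}

\begin{observation}\label{obs:local}
If $\varphi$ is unanimous and strategy-proof, then $\varphi_{a_t}(P_N)$ is determined by $t$, $S(t-1;P_N)$, and $S(t;P_N)$.
\end{observation}

\section{Fairness for Groups of Agents}\label{sec:groups}
The agents are partitioned into groups $N_1,\dots,N_g$, and $G=\{1,\dots,g\}$. An RSCF is \emph{group-wise anonymous} if it is invariant under permutations of the preferences inside each group.

Group $q$ has a \emph{range} $\kappa_q\in\{1,\dots,m\}$ and a \emph{representative function} $\psi_q$, which maps its profile $P_{N_q}$ to a $\kappa_q$-interval. The collection $\psi_G$ is a \emph{representation scenario}. The group also has a \emph{quota} $\eta_q\in(0,1]$. We number the groups so that $\eta_1\ge\dots\ge\eta_g$, and we write
\[
\eta_q=0\ \text{ for }q>g,\qquad E_j=\eta_1+\dots+\eta_j,\qquad E_0=0 .
\]

\begin{definition}[\cite{ssrn}]
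An RSCF $\varphi$ is \textbf{weakly fair} if $\varphi_{\psi_q(P_{N_q})}(P_N)\ge\eta_q$ for all $P_N$ and $q$. It is \textbf{strongly fair} if, for all $P_N$ and $q$, some $a\in\psi_q(P_{N_q})$ has $\varphi_a(P_N)\ge\eta_q$.
\end{definition}

\begin{definition}
Given $\psi_G$, the quota vector $\eta_G$ is \textbf{feasible} if some RSCF is strongly fair. It is \textbf{implementable} if some unanimous, strategy-proof, and group-wise anonymous RSCF is strongly fair.
\end{definition}

\subsection{Regular Representation Scenarios}
Let $\tau_r(P_{N_q})$ be the $r$-th peak of group $q$ from the left, counted with repetition. Our constructions use the first property below, and our impossibility results use the second.

\begin{definition}\label{def:regular}
A scenario $\psi_G$ is
\begin{enumerate}[(i)]
\itemsep0em
\item \textbf{anchored} if every group $q$ has a rank $r_q\in\{1,\dots,|N_q|\}$ such that $\psi_q(P_{N_q})$ always contains $\tau_{r_q}(P_{N_q})$, which we call the \textbf{anchor} of $q$;
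\item \textbf{one-sided} if the following holds, either for $\prec$ or for its reverse: for every $q$ and every $t\in\{\kappa_q,\dots,m\}$, some $P_{N_q}$ with all its peaks at $a_t$ has $\psi_q(P_{N_q})=[a_{t-\kappa_q+1},a_t]$;
\item \textbf{regular} if it is anchored and one-sided.
\end{enumerate}
\end{definition}

Anchored scenarios are compliant in the sense of \cite{ssrn}, since each interval contains a peak of its group.

\begin{example}\label{eg:regular}
The following two scenarios from \cite{ssrn} are regular. In the first, every group is one agent, represented by her top $\kappa_q$ alternatives. In the second, called (R1), every group is represented by the $\kappa_q$-interval starting at $\tau_{r_q}(P_{N_q})$, for instance at its median peak. When that interval would run past $a_m$, we take the last $\kappa_q$ alternatives.
\end{example}

Without anchors, no constant fraction of the feasible quotas can be guaranteed.

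\begin{example}
Let $m=k\kappa$ with $\kappa\ge2$. A single group of $2k$ agents is represented by the $\kappa$-interval starting at a most frequent peak, with the same convention at the right end. The quota $1$ is feasible. Split $A$ into $k$ disjoint $\kappa$-intervals and assign the peaks of two agents to each. By Lemma~\ref{lem:pfbr}, moving peaks inside these intervals does not change their probabilities under a unanimous and strategy-proof RSCF. Any one of them becomes the representative interval if its two peaks are at its left end and all the other peaks are distinct. Hence no quota above $1/k$ is implementable.
\end{example}

\subsection{Constructing RSCFs from Schedules}
It is convenient to describe a rule by the amount that it has spent up to $a_t$, as a function of the groups whose anchors have been passed.

\begin{definition}
Let $\psi_G$ be anchored. A \textbf{schedule} is a function $F:2^G\times\{0,\dots,m\}\to\mathbb{R}$ that is nondecreasing in both arguments and satisfies $F(\emptyset,0)=0$ and $F(G,m)\le1$. At a profile, let $Q_t$ be the set of groups anchored at or before $a_t$, with $Q_0=\emptyset$. The \textbf{payment} at $a_t$ is
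\[
y_t=F(Q_t,t)-F(Q_{t-1},t-1)\ge0 .
\]
\end{definition}

\begin{lemma}\label{lem:schedule}
For every schedule there is a unanimous, strategy-proof, and group-wise anonymous RSCF $\varphi$ such that, for every profile and every representative interval $I=\psi_q(P_{N_q})$,
\[
\max_{a\in I}\varphi_a(P_N)\ge\max_{a_t\in I}y_t
\qquad\text{and}\qquad
\varphi_I(P_N)\ge\sum_{a_t\in I}y_t .
\]
\end{lemma}

\begin{proof}
For $S\subseteq N$, let $\sigma(S)=\{q:|S\cap N_q|\ge r_q\}$. For $1\le t<m$, set $\beta_S([a_1,a_t])$ equal to $0$ if $S=\emptyset$, to $1$ if $S=N$, and to $F(\sigma(S),t)$ otherwise. These values lie in $[0,1]$ and are nondecreasing in $S$ and $t$. By Lemma~\ref{lem:pfbr}, they define a unanimous and strategy-proof RSCF $\varphi$. It is group-wise anonymous because $\beta_S$ depends only on the numbers $|S\cap N_q|$.

Fix a profile with leftmost peak $a_l$ and rightmost peak $a_u$. Since $\sigma(S(t;P_N))=Q_t$, the probability of $[a_1,a_t]$ is $0$ for $t<l$, is $y_1+\dots+y_t$ for $l\le t<u$, and is $1$ for $t\ge u$. So $\varphi(P_N)$ is obtained by moving each payment, undivided, to the nearest point of $[a_l,a_u]$ and adding the unspent probability to $a_u$. The interval $I$ contains a peak, and hence meets $[a_l,a_u]$. Every payment made in $I$ therefore stays in $I$.
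\end{proof}

\section{Implementable Quotas (IQ)}\label{sec:iq}
Throughout this section, all groups have a common range $\kappa$ with $2\le\kappa\le m$. We use the notation
\[
k=\fl{m/\kappa},\qquad h=|\{q\in G:\eta_q>\eta_g\}| .
\]
The \emph{grid} is the set $\{a_\kappa,a_{2\kappa},\dots,a_{k\kappa}\}$. Every $\kappa$-interval contains exactly one grid point.

\subsection{IQ: The Benchmark}
If we drop strategy-proofness, or ask only for weak fairness, then only the $k$ largest quotas matter.

\begin{proposition}\label{prop:bench}
Let $\psi_G$ be regular with common range $\kappa$. The following are equivalent:
\begin{enumerate}[(i)]
\itemsep0em
\item $E_k\le1$;
\item $\eta_G$ is feasible;
\item some unanimous RSCF is strongly fair;
\item some unanimous, strategy-proof, and group-wise anonymous RSCF is weakly fair.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(Necessity of (i):)} By one-sidedness, any $\kappa$-interval can represent any group. Give disjoint intervals to the first $\min\{k,g\}$ groups. Even weak fairness then requires $E_k\le1$.

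\textbf{(Sufficiency of (i):)} At a profile, give each grid point the largest quota of a group that it represents, or zero if there is no such group. Different grid points use different groups, so the total is at most $E_k$. Put the rest on $a_1$. If all agents have the same peak, select that peak instead. It is the anchor of every group. This proves (iii), and hence (ii).

For (iv), apply Lemma~\ref{lem:schedule} to
\[
F(Q,t)=\eta_k\fl{t/\kappa}+\sum_{q\in Q,\ q\le k}(\eta_q-\eta_k).
\]
We have $F(G,m)=E_k$. The interval of group $q$ contains a grid point and the anchor of $q$. Its payments therefore sum to at least $\eta_k+\max\{0,\eta_q-\eta_k\}\ge\eta_q$.
\end{proof}

\subsection{IQ: A Sufficient Condition}
Our rule pays the first $j$ groups at their anchors. It serves the others by counting alternatives from the left and paying $\eta_{j+1}$ at every $\kappa$-th count. Each paid anchor sets the count back by one. The cost of the best choice of $j$ is
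\[
V(\eta_G)=\min_{0\le j\le g}\left\{E_j+\fl{\frac{m-j}{\kappa}}\eta_{j+1}\right\}.
\]

\begin{theorem}\label{thm:suff}
Let $\psi_G$ be anchored with common range $\kappa$. If $V(\eta_G)\le1$, then $\eta_G$ is implementable.
\end{theorem}

\begin{proof}
Let $j$ attain the minimum, let $J=\{1,\dots,j\}$, and define
\[
F(Q,t)=\sum_{q\in Q\cap J}\eta_q+\fl{\frac{t-|Q\cap J|}{\kappa}}\eta_{j+1}.
\]
Adding a group $q\in J$ to $Q$ raises the first term by $\eta_q$ and lowers the second by at most $\eta_{j+1}\le\eta_q$. So $F$ is nondecreasing in both arguments. Also $F(\emptyset,0)=0$ and $F(G,m)=V(\eta_G)\le1$. Thus $F$ is a schedule.

Fix a profile, and put $u_t=t-|Q_t\cap J|$. Suppose that $d\ge1$ groups of $J$ are anchored at $a_t$. Then $u_t=u_{t-1}-(d-1)$, so $y_t$ is at least the sum of their quotas minus $(d-1)\eta_{j+1}$. Hence $y_t$ is at least each of their quotas. This serves every group of $J$, and also every other group whose interval contains an anchor of a group of $J$.

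Any remaining group has quota at most $\eta_{j+1}$, and $u_t=u_{t-1}+1$ at each of the $\kappa$ alternatives of its interval. At one of them, $u_t$ is a multiple of $\kappa$ and $y_t=\eta_{j+1}$. Lemma~\ref{lem:schedule} now gives the required RSCF.
\end{proof}

For anchored scenarios with a common range, the choice $j=0$ gives the condition of Case II of \cite{ssrn}, and $j=g$ covers their Cases I and III. Intermediate choices can do better.

\begin{example}
Let $m=7$, $\kappa=2$, and $\eta_G=(0.35,0.35,0.15,0.15,0.15)$. The choices $j=0$ and $j=5$ cost $1.05$ and $1.15$, whereas $j=2$ costs $1$. If groups $1$ and $2$ are anchored at $a_2$ and $a_5$, the payments are $(0,0.35,0.15,0,0.35,0.15,0)$.
\end{example}

\subsection{IQ: A Necessary Condition}
By Observation~\ref{obs:local}, a rule fixes the probability of $a_t$ without knowing where the later peaks are. We can therefore choose the profile as we move to the right. We wait for $\kappa-1$ alternatives, and then bring in the groups that the rule has not yet paid enough for, \emph{smallest quota first}. This order ensures that a large quota is charged only after the rule has paid separately for a smaller one.

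\begin{theorem}\label{thm:nec}
Let $\psi_G$ be one-sided with common range $\kappa$. If some unanimous and strategy-proof RSCF is strongly fair, then there is $j\in\{0,\dots,g\}$ such that
\begin{equation}\label{eq:nec1}
E_j+\fl{\frac{m-h}{\kappa}}\eta_{j+1}\le1 .
\end{equation}
If $\eta_1\le\kappa\eta_g$, then $j$ can be chosen to satisfy also
\begin{equation}\label{eq:nec2}
E_j+\frac{m-j-\kappa+1}{\kappa}\,\eta_{j+1}\le1 .
\end{equation}
Both conclusions remain valid if $N$ contains further agents who belong to no group.
\end{theorem}

\begin{proof}
Let $\varphi$ be such an RSCF. Reversing $\prec$ changes neither $\D$ nor the properties of $\varphi$. We may thus assume that Definition~\ref{def:regular}(ii) holds for $\prec$.

\medskip
\noindent\textbf{The profile.} We visit $a_1,\dots,a_m$ in order. At $a_t$, we either do nothing or \emph{place} one group that has not been placed yet. Placing $q$ at $a_t$ means giving it a profile with all its peaks at $a_t$ and with representatives $[a_{t-\kappa+1},a_t]$. At the end, all remaining agents get the peak $a_m$. Let $P_N$ be the resulting profile, and let $x_t=\varphi_{a_t}(P_N)$.

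For $t<m$, the set $S(t;P_N)$ consists of the members of the groups placed at or before $a_t$. Also $S(m;P_N)=N$. By Observation~\ref{obs:local}, $x_t$ is determined once $a_t$ has been visited, and later decisions may depend on it.

The visit is divided into consecutive \emph{blocks}. At the first $\kappa-1$ alternatives of a block, we do nothing. We then repeat the following step, where $M$ is the largest value $x_t$ seen so far in the current block.
\begin{itemize}
\itemsep0em
\item If no unplaced group has quota above $M$, the block is \emph{complete}. A new block starts at the next alternative.
\item Otherwise, take an unplaced group with the smallest quota above $M$. Place it at the next alternative, which joins the block.
\end{itemize}
We stop when an alternative beyond $a_m$ is called for. The blocks partition $A$, and only the last can be incomplete.

Suppose that $q$ is placed at $a_t$. Its other $\kappa-1$ representatives lie earlier in the same block, and each has probability at most $M<\eta_q$. Strong fairness at $P_N$ gives
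\begin{equation}\label{eq:forced}
x_t\ge\eta_q .
\end{equation}
In particular, the quotas placed within a block are strictly increasing.

\medskip
\noindent\textbf{The choice of $j$.} If all groups are placed, then \eqref{eq:forced} gives $E_g\le1$, and $j=g$ satisfies both conclusions. Otherwise, let $q^*$ have the largest quota among the groups that are never placed, and put $\theta=\eta_{q^*}$. Let $j$ be the number of groups with quota above $\theta$, so that $\eta_{j+1}=\theta$. Groups $1,\dots,j$ are all placed. We \emph{mark} the $j$ alternatives at which they are placed. By \eqref{eq:forced}, the marked alternatives have total probability at least $E_j$.

\medskip
\noindent\textbf{Claim.} \emph{Every complete block has an unmarked alternative with probability at least $\theta$.}

If the block has no marked alternative, consider the moment at which it is completed. Since $q^*$ is unplaced, $M\ge\theta$. If the block has a marked alternative, consider the moment just before the first one is visited. Again $M\ge\theta$, since otherwise $q^*$ would be eligible and would have a smaller quota than the group chosen. In both cases, $M$ is attained at an unmarked alternative of the block. This proves the claim.

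\medskip
\noindent\textbf{Proof of \eqref{eq:nec1}.} Let $b$ be the number of complete blocks. By the claim, $E_j+b\theta\le1$. It is enough to show that
\begin{equation}\label{eq:count}
m\le(b+1)\kappa+h-1,
\end{equation}
as this gives $\fl{(m-h)/\kappa}\le b$.

Each block holds at most one group of quota $\eta_g$. Its length is therefore at most $\kappa$ plus the number of groups with quota above $\eta_g$ placed in it. If no group is placed in an incomplete block, then at most $\kappa-1$ alternatives lie outside the complete blocks, and \eqref{eq:count} follows. If some group is placed in an incomplete block, then at the end an unplaced group has quota above $M\ge\eta_g$. So at most $h-1$ groups with quota above $\eta_g$ are placed in the $b+1$ blocks, and \eqref{eq:count} follows again.

\medskip
\noindent\textbf{Proof of \eqref{eq:nec2}.} Now every alternative at which a group is placed has probability at least $\eta_g\ge\theta/\kappa$. Consider a block with $u$ unmarked alternatives. Groups are placed at $u-\kappa+1$ or more of them, so their total probability is at least $(u-\kappa+1)\theta/\kappa$. If the block is complete, the claim improves this bound to
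\[
\theta+\max\{0,u-\kappa\}\frac{\theta}{\kappa}\ge\frac{u\theta}{\kappa}.
\]
There are $m-j$ unmarked alternatives and at most one incomplete block. Summing over the blocks and adding the marked alternatives gives \eqref{eq:nec2}.
\end{proof}

\subsection{IQ: Characterization}
The two conditions meet when $h$ is at most the remainder $m-k\kappa$.

\begin{theorem}\label{thm:char}
Let $\psi_G$ be regular with common range $\kappa$, and suppose that $h\le m\bmod\kappa$. Then $\eta_G$ is implementable if and only if $E_j+k\eta_{j+1}\le1$ for some $j\in\{0,\dots,g\}$.
\end{theorem}

\begin{proof}
\textbf{(Necessity:)} We have $\fl{(m-h)/\kappa}=k$, so this is \eqref{eq:nec1}.

\textbf{(Sufficiency:)} We have $V(\eta_G)\le E_j+k\eta_{j+1}\le1$, so Theorem~\ref{thm:suff} applies.
\end{proof}

For other values of $h$, the next result limits how much any rule can gain over Theorem~\ref{thm:suff}. Its proof is in Appendix~\ref{app:near}.

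\begin{proposition}\label{prop:near}
Let $\psi_G$ be regular with common range $\kappa$, and let $\eta_G$ be implementable.
\begin{enumerate}[(i)]
\itemsep0em
\item If $\eta_1\le\kappa\eta_g$, then $V(\eta_G)<1+\eta_1$.
\item If $\kappa\ge3$, then $\left(1-\frac1k-\frac{\ln\kappa}{\kappa}\right)V(\eta_G)\le1$.
\end{enumerate}
\end{proposition}

Some error term is needed here, because $V(\eta_G)\le1$ is not always necessary.

\begin{example}
Take any regular scenario with six groups, common range $\kappa\ge3$, and $m=4\kappa$. Let $\eta_G=\frac1{11}(3,3,3,1,1,1)$, so that $V(\eta_G)=\frac{12}{11}$.

Pay $\frac1{11}$ at each of $a_\kappa,a_{\kappa+1},a_{3\kappa},a_{3\kappa+1}$. Make three further payments of $\frac2{11},\frac3{11},\frac2{11}$. The $i$-th goes to $a_{i\kappa}$ if $s_i\ge i$ and to $a_{i\kappa+1}$ otherwise, where $s_i=|Q_{i\kappa}\cap\{1,2,3\}|$. These are the payments of a schedule, and the recipient of each further payment gets $\frac3{11}$ in total.

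An interval containing both $a_{i\kappa}$ and $a_{i\kappa+1}$ serves any group. The other $\kappa$-intervals are $[a_{(i-1)\kappa+1},a_{i\kappa}]$ for $1\le i\le4$, and each contains a fixed payment. Suppose that the $i$-th of them represents one of the first three groups. If $s_{i-1}<i-1$, it receives further payment $i-1$. Otherwise $s_i\ge s_{i-1}+1\ge i$, and it receives further payment $i$. By Lemma~\ref{lem:schedule}, $\eta_G$ is implementable.
\end{example}

\section{Guaranteed Fractions (GF)}\label{sec:gf}
We now ask by how much feasible quotas must be scaled down to become implementable. For a positive integer $x$, put $\rho_x=1-(1-1/x)^x$. This sequence decreases to $1-1/e$.

\subsection{GF: Common Range}
We keep the notation of Section~\ref{sec:iq}. If every choice of $j$ in Theorem~\ref{thm:suff} is expensive, then the largest quotas must have a large sum. The following lemma makes this precise, using the recursion of \cite{nwf}.

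\begin{lemma}\label{lem:product}
Let $d_j\ge\max\{1,\fl{(m-j)/\kappa}\}$ for $j=0,\dots,l-1$. Then
\[
E_l\ge\Bigl(1-\prod_{j=0}^{l-1}\bigl(1-1/d_j\bigr)\Bigr)V(\eta_G).
\]
\end{lemma}

\begin{proof}
Write $V=V(\eta_G)$. For $j\le g$, the definition of $V$ gives $V\le E_j+d_j\eta_{j+1}$. The same holds for $j>g$, since $V\le E_g$. Hence $V-E_{j+1}\le(1-1/d_j)(V-E_j)$. The factors are nonnegative, so we can iterate from $E_0=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\psi_G$ be any regular scenario with common range $\kappa\ge2$, and let $k=\fl{m/\kappa}$.
\begin{enumerate}[(i)]
\item If $\eta_G$ is feasible, then $c\,\eta_G$ is implementable for $c=\max\{\rho_\kappa,\rho_k\}$.
\item Let $k\ge2$, $g=2k-1$, and $m\bmod\kappa\ge k-1$. There is a feasible $\eta_G$ such that $c\,\eta_G$ is not implementable for any $c>\rho_k$.
\item Let $k\ge2$ and $g=2k-1$. There is a feasible $\eta_G$ such that $c\,\eta_G$ is not implementable for any $c>\rho_\kappa+\frac2{k-1}$.
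\end{enumerate}
In particular, $\rho_\kappa$ is the largest fraction that can always be guaranteed for range $\kappa$, and $m=\kappa^2+\kappa-1$ gives a worst case. Parts (ii) and (iii) hold even if group-wise anonymity is not required.
\end{theorem}

\begin{proof}
\textbf{(i)} By Proposition~\ref{prop:bench}, $E_k\le1$. Since $V(c\,\eta_G)=c\,V(\eta_G)$, Theorem~\ref{thm:suff} reduces the claim to the two inequalities $E_k\ge\rho_kV(\eta_G)$ and $E_k\ge\rho_\kappa V(\eta_G)$. The first is Lemma~\ref{lem:product} with $l=k$ and $d_j=k$.

For the second, take $d_j=k-\fl{j/\kappa}$ for $0\le j<k$. Then $d_j\ge1$, and $d_j\ge\fl{(m-j)/\kappa}$ because $m\le k\kappa+\kappa-1$. Write $k=u\kappa+v$ with $0\le v<\kappa$. The product telescopes:
\[
\prod_{j=0}^{k-1}\Bigl(1-\frac1{d_j}\Bigr)
=\Bigl(\frac{k-u}{k}\Bigr)^{\kappa}\Bigl(\frac{k-u-1}{k-u}\Bigr)^{v}
=\frac{(k-u)^{\kappa-v}(k-u-1)^{v}}{k^{\kappa}} .
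\]
The $\kappa$ factors in the last numerator are nonnegative and have mean $k-u-v/\kappa=k(1-1/\kappa)$. By the inequality of arithmetic and geometric means, the product is at most $(1-1/\kappa)^\kappa$. Lemma~\ref{lem:product} gives the second inequality.

\medskip
\textbf{(ii)} Define
\[
\eta_q=\frac1{k\rho_k}\Bigl(1-\frac1k\Bigr)^{\min\{q,k\}-1},\qquad q=1,\dots,2k-1 .
\]
For $j\le k$, we have $\rho_kE_j=1-(1-1/k)^j$. Thus $E_k=1$, and $\eta_G$ is feasible. Moreover,
\[
E_j+k\eta_{j+1}=1/\rho_k\qquad\text{for }0\le j\le k-1 .
\]
For $k\le j<g$, the left side is at least $E_{k-1}+k\eta_k=1/\rho_k$. For $j=g$, it equals $E_g=E_{k-1}+k\eta_k=1/\rho_k$. Finally, $h=k-1\le m\bmod\kappa$, so $\fl{(m-h)/\kappa}=k$. If a unanimous and strategy-proof RSCF is strongly fair for $c\,\eta_G$, then \eqref{eq:nec1} gives $c/\rho_k\le1$.

For $m=\kappa^2+\kappa-1$, we have $k=\kappa$ and $m\bmod\kappa=k-1$. This proves that $\rho_\kappa$ is optimal.

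\medskip
\textbf{(iii)} We use quotas proportional to $(1-(\min\{q,k\}-1)/m)^{\kappa-1}$. They differ by a factor of at most $\kappa$, so \eqref{eq:nec2} applies whatever the value of $m\bmod\kappa$. The computation is in Appendix~\ref{app:large}.
\end{proof}

\begin{example}
For $\kappa=2$ and $m=5$, part (ii) gives the quotas of Example~\ref{eg:intro}. For $\kappa=3$ and $m=11$, it gives the feasible vector $\frac1{19}(9,6,4,4,4)$. Its largest implementable multiple is $\frac1{27}(9,6,4,4,4)$.
\end{example}

\subsection{GF: Arbitrary Ranges}
When the ranges differ, a single grid can be wasteful. A constant fraction can still be guaranteed by serving groups of similar quota together.

\begin{theorem}\label{thm:general}
Let $\psi_G$ be anchored, with arbitrary ranges. If $\eta_G$ is feasible, then $\frac14\eta_G$ is implementable.
\end{theorem}

\begin{proof}
For integers $s\ge0$, let $G_s=\{q:2^{-s-1}<\eta_q\le2^{-s}\}$. Let $\nu_s(Q,t)$ be the largest number of groups in $Q\cap G_s$ whose representative intervals, at some profile, are pairwise disjoint and contained in $[a_1,a_t]$. Put $\nu_s(Q,0)=0$. Each $\nu_s$ is nondecreasing in both arguments. Define
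\[
F(Q,t)=\frac14\sum_{s\ge0}2^{-s}\nu_s(Q,t).
\]

We first show that $F(G,m)\le1$. Different classes $G_s$ involve different agents, so one profile attains $\nu_s(G,m)$ for all $s$ at once. Let $p$ be a lottery that meets the quotas $\eta_G$ in the strong sense at this profile. At least $\nu_s(G,m)$ alternatives have $p_a>2^{-s-1}$. Hence
\[
\sum_{s\ge0}2^{-s}\nu_s(G,m)\le\sum_{a\in A}\ \sum_{s:\,2^{-s}<2p_a}2^{-s}\le\sum_{a\in A}4p_a=4 .
\]
So $F$ is a schedule.

Now fix any profile and a group $q\in G_s$ with interval $[a_l,a_u]$. Its anchor lies in this interval, so $q\in Q_u\setminus Q_{l-1}$. Adding $q$ and $[a_l,a_u]$ to a collection attaining $\nu_s(Q_{l-1},l-1)$ shows that
\[
\nu_s(Q_u,u)\ge\nu_s(Q_{l-1},l-1)+1 .
\]
Since $\nu_s$ is integer-valued, some $t\in\{l,\dots,u\}$ has $\nu_s(Q_t,t)\ge\nu_s(Q_{t-1},t-1)+1$. The other terms of $F$ do not decrease at this step. Thus $y_t\ge2^{-s}/4\ge\eta_q/4$, and Lemma~\ref{lem:schedule} applies.
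\end{proof}

\section{Special Case with Singleton Groups}\label{sec:single}
Suppose that every group is one agent, represented by her top $\kappa\ge2$ alternatives. This scenario is regular, so Theorems~\ref{thm:char} and~\ref{thm:main} apply to the strong individual-fairness of \cite{ssrn}. Here the loss also disappears if unanimity is dropped.

\begin{proposition}\label{prop:single}
In this scenario, every feasible $\eta_G$ admits a strategy-proof and strongly fair RSCF.
\end{proposition}

\begin{proof}
Give $\eta_k$ to each grid point. For each agent $i\le k$, add $\eta_i-\eta_k$ to her favorite grid point. The total is $E_k\le1$, and we put the rest on $a_1$. An agent's favorite grid point is among her top $\kappa$ alternatives, so the RSCF is strongly fair. A misreport can only move her own addition to a grid point that she likes less.
\end{proof}

By Propositions~\ref{prop:bench} and~\ref{prop:single}, feasible quotas can be met in full by giving up strategy-proofness, by giving up unanimity, or by settling for weak fairness. A planner who keeps all three requirements can guarantee exactly the fraction $\rho_\kappa$.

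\section{Summary}\label{sec:summary}
We studied which quotas a unanimous and strategy-proof rule can meet under strong group-fairness. For regular scenarios with a common range $\kappa\ge2$, the best guaranteed fraction of the feasible quotas is $1-(1-1/\kappa)^\kappa$. If, in addition, at most $m\bmod\kappa$ groups exceed the smallest quota, we characterized the implementable quotas exactly. Two questions remain open. One is an exact characterization without this last restriction. The other is the best fraction for anchored scenarios with arbitrary ranges, which Theorems~\ref{thm:main} and~\ref{thm:general} place between $1/4$ and $1-1/e$.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:near}}\label{app:near}
Write $V=V(\eta_G)$. We have $V\ge0$, because $V$ is the final value of the nondecreasing function $F$ in the proof of Theorem~\ref{thm:suff}.

\medskip
\noindent\textbf{(i)} For an index $j$ satisfying \eqref{eq:nec2},
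\[
V\le E_j+\frac{m-j}{\kappa}\,\eta_{j+1}\le1+\frac{\kappa-1}{\kappa}\,\eta_{j+1}<1+\eta_1 .
\]

\noindent\textbf{(ii)} Put $\delta=1-1/k-(\ln\kappa)/\kappa$. We may assume that $\delta>0$. Let $l=\lceil k\ln\kappa\rceil$ and $g'=\min\{g,l\}$. Apply Theorem~\ref{thm:nec} to the first $g'$ groups, treating the other agents as belonging to no group. Let $j\le g'$ be the resulting index. The number $h'$ of these groups with quota above $\eta_{g'}$ is at most $l-1<k\ln\kappa$. Hence
\[
\fl{\frac{m-h'}{\kappa}}>k-\frac{k\ln\kappa}{\kappa}-1=\delta k .
\]
If $j<g'$, then \eqref{eq:nec1} gives
\[
\delta V\le\delta\,(E_j+k\eta_{j+1})\le E_j+\delta k\,\eta_{j+1}\le1 .
\]
If $j=g'$, then \eqref{eq:nec1} gives $E_l=E_{g'}\le1$. By Lemma~\ref{lem:product} with every $d_j=k$,
\[
1\ge E_l\ge\bigl(1-(1-1/k)^l\bigr)V\ge(1-1/\kappa)V\ge\delta V .
\]
The last step uses $\ln\kappa\ge1$. \qed

\section{Proof of Theorem~\ref{thm:main}(iii)}\label{app:large}
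Let $f(x)=(1-x/m)^{\kappa-1}$. This function decreases on $[0,m]$, and
\begin{equation}\label{eq:integral}
\int_0^z f(x)\,dx=\frac m\kappa\Bigl(1-\bigl(1-\tfrac zm\bigr)^{\kappa}\Bigr)=\frac m\kappa-\frac{m-z}{\kappa}\,f(z).
\end{equation}
Put $w_q=f(\min\{q,k\}-1)$ for $1\le q\le g=2k-1$, and $w_{g+1}=0$. Write $W_j=w_1+\dots+w_j$, and set $\eta_q=w_q/W_k$. Then $E_k=1$, so $\eta_G$ is feasible. We have $w_1=1$, and Bernoulli's inequality gives
\[
w_g=f(k-1)\ge(1-1/\kappa)^{\kappa-1}\ge1/\kappa .
\]
Thus $\eta_1\le\kappa\eta_g$. If a unanimous and strategy-proof RSCF is strongly fair for $c\,\eta_G$, then \eqref{eq:nec2} gives $cL_j\le W_k$ for some $j$, where
\[
L_j=W_j+\frac{m-j-\kappa+1}{\kappa}\,w_{j+1}.
\]

We claim that $L_j\ge m/\kappa-1$ for all $j$. For $j\le k-1$, we have $w_{j+1}=f(j)\le1$ and $W_j\ge\int_0^jf$, so the claim follows from \eqref{eq:integral}. For $k\le j<g$,
\[
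L_j=L_{k-1}+(j-k+1)(1-1/\kappa)\,w_k\ge L_{k-1}.
\]
Finally, $L_g=W_{k-1}+kw_k\ge L_{k-1}$, since $(m-\kappa+1)/\kappa\le k$.

On the other hand, \eqref{eq:integral} gives
\[
W_k\le1+\int_0^{m/\kappa}f(x)\,dx=1+\rho_\kappa\,\frac m\kappa .
\]
Therefore
\[
c\le\frac{1+\rho_\kappa m/\kappa}{m/\kappa-1}
=\rho_\kappa+\frac{1+\rho_\kappa}{m/\kappa-1}
\le\rho_\kappa+\frac2{k-1},
\]
as required. \qed

\end{document}
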